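\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\begin{document}

\title{Two-Way Erasure Wiretap Channel over a Finite Group:\\
Adaptation, Solvability, and Mixed Secrecy at Full Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when the unprotected message of a two-way wiretap channel can hide the confidential message with no loss of rate. The two inputs lie in a finite group $G$, and all three terminals observe their product through independent erasure channels. Both users have erasure probability $p\in(0,1)$, and the eavesdropper has a smaller one. Mixed (one-sided) secrecy is called free if the secrecy capacity region equals Shannon's capacity region. For every non-solvable $G$ and all sufficiently small $p$, we prove that secrecy is not free. This converse covers arbitrary adaptive codes, even under weak secrecy. If $G$ is solvable and every prime dividing $|G|$ divides the order of its abelianization, as holds for all nilpotent groups, a pipelined code makes strong secrecy free for $p$ below an explicit threshold. Under this condition on primes and for small $p$, secrecy is therefore free if and only if $G$ is solvable. With any fixed number of rounds, and for every $p$, it is free if and only if $G$ is abelian. Hence adaptation can increase the sum capacity, and unboundedly many rounds can be necessary. For unrestricted adaptation, solvable groups that violate the condition on primes remain open.
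\end{abstract}

\begin{IEEEkeywords}
two-way wiretap channel, one-sided secrecy, adaptive coding, structured codes, solvable groups.
\end{IEEEkeywords}

\section{Introduction}

In Shannon's two-way channel \cite{Shannon}, each user may choose its next input in the light of what it has received. Such adaptation can enlarge the capacity region \cite{Dueck}. It also makes converses difficult, because the two input sequences need not be independent.

Adding an eavesdropper in the sense of Wyner \cite{Wyner} gives the two-way wiretap channel (TW-WC) of Tekin and Yener \cite{TY}. Its standard inner bounds combine random codebooks, cooperative jamming and key exchange \cite{GKYG,PB}. He and Yener \cite{HY} derived outer bounds and showed that ignoring the received signals can cause an unbounded loss. For some special channels, individual secrecy is known to be compatible with the whole Shannon capacity region \cite{QDT,HC24}.

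Under one-sided secrecy \cite{QCHT}, also called mixed secrecy, only the message of User~1 is confidential. Chen and Hayashi \cite{CH26} obtained non-adaptive and adaptive strong-secrecy regions in which the message of User~2 serves as cover. These two inner bounds have the same maximum sum-rate. The sequel \cite{HC26} separates adaptive from non-adaptive codes on a family of binary channels, through a converse for the non-adaptive class. Two questions remain. When does the cover suffice for both users to send at full capacity? Can adaptation contribute to this by means other than a key?

In this paper we study both questions on a channel that multiplies its inputs in a finite group $G$. Each user observes the product with erasure probability $p\in(0,1)$, and the eavesdropper observes it with erasure probability $p_Z<p$. We call secrecy \emph{free} if it does not reduce the capacity region. Let $G'$ be the commutator subgroup of $G$. We prove the following.
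\begin{itemize}
\item With a fixed number of rounds, secrecy is free if and only if $G$ is abelian (Theorem~\ref{th:rounds}).
\item With unrestricted adaptation, secrecy is free if $G$ is solvable, every prime dividing $|G|$ divides $|G/G'|$, and $p$ is below an explicit threshold (Theorem~\ref{th:ach}).
\item If $G$ is not solvable and $p$ is sufficiently small, then no adaptive code makes secrecy free (Theorem~\ref{th:main}).
\end{itemize}
The third statement is the main result. It assumes nothing about the structure of the code, its decoding delay or its number of rounds.

Our construction builds on the syndrome coding of K\"orner and Marton \cite{KM} and on its layered form for abelian groups \cite{KP}. Structured codes were used for secrecy in \cite{HYs}, and problems that appear to resist them were discussed in \cite{Zamir}. Codes that are subgroups of $G^n$ are known to perform poorly for non-abelian $G$ \cite{Forney,IPE}. We bring the commutator argument for such codes to arbitrary codes through Tao's non-commutative Balog--Szemer\'edi--Gowers theorem \cite{Tao}. To handle adaptation, we use a chain rule in the spirit of the fibring lemma of \cite{GGMT} and a procedure modeled on the density-restoring partitions of \cite{GPW}.

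Section~\ref{sec:model} gives the model and two basic lemmas. Section~\ref{sec:rounds} treats a fixed number of rounds. Sections~\ref{sec:ach} and~\ref{sec:conv} contain the adaptive construction and the adaptive converse. Section~\ref{sec:comp} compares the regions, and Section~\ref{sec:concl} concludes. The auxiliary lemmas are proved in the appendices.

\section{Channel Model and Preliminaries}\label{sec:model}

\subsection{Formulation}
Let $G$ be a finite group of order $q\ge2$, and let $0\le p_Z<p<1$. The inputs are $X_1,X_2\in G$. The outputs $Y_1,Y_2,Z$ are obtained by erasing $X_2$, $X_1$, $X_1X_2$ with probabilities $p$, $p$, $p_Z$, respectively. All erasures are independent. Since each user knows its own input, this is equivalent to letting all three terminals observe the product. Logarithms are natural, $h$ is the binary entropy function, and
\[
C:=(1-p)\log q .
\]

User~$i$ holds $\omega_i$, which consists of a uniform message $M_i$ and private randomness. The variables $\omega_1,\omega_2$ are independent, and we may take them to be finite. The view of User~$i$ after time $t$ is $O_{i,t}:=(\omega_i,Y_i^t)$. The user decodes the other message from $O_{i,n}$. We distinguish two classes of codes.
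\begin{itemize}
\item In an \emph{adaptive} code, $X_{i,t}$ is an arbitrary function of $O_{i,t-1}$.
\item In a \emph{$T$-round} code, $[n]=\{1,\dots,n\}$ is divided in advance into $T$ intervals. The inputs in an interval depend only on the view at its beginning. The case $T=1$ is non-adaptive coding.
\end{itemize}
A pair $(R_1,R_2)$ is achievable under strong mixed secrecy if some sequence of codes has these limiting rates, error probability $P_e\to0$, and $I(M_1;Z^n)\to0$. Weak secrecy requires only $I(M_1;Z^n)=o(n)$. Let $\mathcal C$ and $\mathcal C_T$ be the strong-secrecy capacity regions of adaptive and $T$-round codes. They are closed, by a diagonal argument.

Without secrecy the capacity region is $[0,C]^2$. Part of a message can always be treated as private randomness. Hence secrecy is free exactly when $(C,C)$ is achievable.

\subsection{Preliminaries}
For random elements $U,V$ of a finite group, define the \emph{defect}
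\[
\delta(U,V):=H(UV)-\tfrac12H(U)-\tfrac12H(V)+2I(U;V).
\]
Throughout, $UV$ is the group product, and joint entropies are written with commas. For independent $U,V$, the defect is the entropic Ruzsa distance between $U$ and $V^{-1}$. Conditional defects are defined by averaging. Since $H(UV)\ge\max\{H(U|V),H(V|U)\}$, we have
\begin{equation}\label{eq:diff}
|H(U)-H(V)|\le2\delta(U,V).
\end{equation}

Take $2k$ independent uniform elements $x_j,y_j$ of $G$, and put
\[
w_k(G):=-\log\max_{g\in G}\Pr\{[x_1,y_1]\cdots[x_k,y_k]=g\}.
\]
Then $w_1(G)>0$ if and only if $G$ is non-abelian. If $G$ is perfect, that is, $G'=G$, then $w_k(G)\to\log|G|$ as $k\to\infty$. Indeed, the commutators generate $G$ and include the identity, so the random walk they define converges to the uniform law.

For a vector $U$ and a set $a$ of indices, $U_a$ is the corresponding subvector.

\begin{lemma}[Commutator inequality]\label{lem:comm}
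There is an absolute constant $c_0$ with the following property. Let $G$ be a finite group, $B$ a finite set, and $U,V$ random elements of $G^B$. Let $a,b,c\subseteq B$, with $c$ disjoint from $a\cup b$. Put $d_U(c|a):=|c|\log|G|-H(U_c|U_a)$. Then, for every $k\ge1$,
\[
H(U|U_{a\cup b})\ge|c|\,w_k(G)-k\bigl[d_U(c|a)+d_U(c|b)\bigr]-c_0k\,\delta(U,V).
\]
The same inequality holds for $V$, with the same defect.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:comm}.
\end{IEEEproof}

For a code we write
\[
U:=X_1^n,\qquad V:=X_2^n,\qquad W:=UV,\qquad D:=(U,V),\qquad D_t:=(U_t,V_t).
\]
Let $S_i$ be the set of times at which $Y_i$ is not erased, and let $\Pi:=(S_1,S_2)$.

We use the standard \emph{rectangle property} of interactive protocols. Fix $\Pi$ and disclose information piece by piece. Suppose that each piece is a function of $U^t$ alone or of $V^t$ alone, and that the earlier pieces determine $t$, this function, and $(Y_1^{t-1},Y_2^{t-1})$. Once these outputs are fixed, $U^t$ is a function of $\omega_1$ and $V^t$ is a function of $\omega_2$. By induction, the pairs $(\omega_1,\omega_2)$ consistent with the disclosed pieces form a product set. Thus $\omega_1$ and $\omega_2$ remain conditionally independent. So do $U^t$ and $V^t$, whenever $(Y_1^{t-1},Y_2^{t-1})$ has been determined.

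\begin{lemma}[Codes at full capacity]\label{lem:sat}
If a sequence of adaptive codes achieves $(C,C)$ under weak mixed secrecy, then
\begin{gather}
\sum_tH(U_t|O_{2,t-1})=n\log q-o(n),\qquad \sum_tH(V_t|O_{1,t-1})=n\log q-o(n),\label{eq:unif}\\
H(D)=2nC+o(n),\qquad H(D|Y_1^n,Y_2^n)=o(n),\qquad I(D;\Pi)=o(n),\label{eq:D}\\
H(W)\le nC+o(n).\label{eq:W}
\end{gather}
Moreover, $\Pi$ can be coupled with a pattern $\widetilde\Pi$ that has the same law, is independent of $D$, and differs from $\Pi$ at $o(n)$ times in expectation.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:sat}.
\end{IEEEproof}

The times at which $\Pi$ and $\widetilde\Pi$ differ, and the symbols at those times, can be described with $o(n)$ nats. Replacing $\Pi$ by $\widetilde\Pi$ therefore changes the joint entropy of a pattern and the symbols it selects by $o(n)$.

\section{Coding with a Fixed Number of Rounds}\label{sec:rounds}

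\begin{theorem}\label{th:rounds}
Let $0\le p_Z<p<1$ and fix $T\ge1$. Then $\mathcal C_T=[0,C]^2$ if and only if $G$ is abelian.
\end{theorem}
\begin{IEEEproof}
For abelian $G$, the code of Section~\ref{sec:ach} needs one round. Conversely, suppose that $T$-round codes achieve $(C,C)$.

\textit{Step 1: A common erasure pattern.}
Let $J$ be a round and $I$ the set of earlier times. The vector $U_{I\cup J}$ is a function of the view of User~1 at the beginning of $J$. Hence \eqref{eq:unif} gives
\begin{equation}\label{eq:round}
H(V_{S\cap J}|U_{I\cup J},V_{S\cap I},S)\ge|J|C-o(n)
\end{equation}
for $S=S_1$. From now on, let $S$ be independent of $D$ and contain each time independently with probability $1-p$. By the coupling in Lemma~\ref{lem:sat}, \eqref{eq:round} holds for this $S$, and so does its version with $U$ and $V$ exchanged. Adding both versions over the rounds in $I$ gives $H(D_{S\cap I}|S)\ge2|I|C-o(n)$. It follows that $H(W_{S\cap I}|S)\ge|I|C-o(n)$.

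\textit{Step 2: The last long round.}
Pass to a subsequence on which the relative lengths of the rounds converge. Let $J$ be the last round with a positive limit, and put $m:=|J|$. Then $n-|I|=m+o(n)$. With $\Omega:=(S\cap I,D_{S\cap I})$, Step~1, \eqref{eq:D} and \eqref{eq:W} give
\[
H(D|\Omega)\le2mC+o(n),\qquad H(W|\Omega)\le mC+o(n).
\]
By \eqref{eq:round}, both $H(V_J|U_J,\Omega)$ and $H(U_J|V_J,\Omega)$ are at least $mC-o(n)$. Therefore
\begin{equation}\label{eq:mds}
\delta(U_J,V_J|\Omega)=o(n),\quad H(U_J|\Omega)=mC+o(n),\quad H(U_{S\cap J}|\Omega,S)=mC-o(n).
\end{equation}

\textit{Step 3: Commutators.}
Put $\sigma:=p(1-p)/2$, and give the times in $J$ independent uniform labels in $[0,1]$. Let $a,b,c$ consist of the times with labels in $[0,1-p-\sigma]$, $(\sigma,1-p]$ and $(1-p,1-p+\sigma]$, respectively. Each of $a\cup b$, $a\cup c$ and $b\cup c$ is distributed as $S\cap J$.

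Apply Lemma~\ref{lem:comm} with $k=1$ to $(U_J,V_J)$, given $\Omega$ and the labels, and average. By \eqref{eq:mds}, every term other than $|c|w_1(G)$ has mean $o(n)$. Thus $\sigma m\,w_1(G)=o(n)$, and $G$ is abelian.
\end{IEEEproof}

\section{Adaptive Coding}\label{sec:ach}

In this section $G$ is solvable. For a prime $\ell$ dividing $|G'|$, let $e_\ell$ be its exponent in $|G'|$. Let $r_\ell$ be the largest $r$ such that $\Z_\ell^r$ is a quotient of $G/G'$. Define
\[
p_1(G):=\min_{\ell}\frac{r_\ell}{r_\ell+e_\ell},
\]
with $p_1(G):=1$ for abelian $G$. Then $p_1(G)>0$ if and only if
\begin{equation}\label{eq:primes}
\text{every prime dividing $|G|$ divides $|G/G'|$.}
\end{equation}

\subsection{Code construction}
The users exchange one abelian layer of a block in each round. Once both know the upper layers of the two inputs, they can rewrite the next layer of the product as a sum. Syndromes of the two summands are then sent in the top layer of a later block.

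\textit{Layers:}
Choose normal subgroups $G=G_0\supset G_1=G'\supset\dots\supset G_L=\{1\}$ of $G$ such that $A_i:=G_{i-1}/G_i$ is elementary abelian for $i\ge2$. Fix coset representatives for each $G_i$. Given $x,y\in G$ and $i\ge2$, let $u$ and $v$ represent $xG_{i-1}$ and $xyG_{i-1}$. Define the following elements of $A_i$:
\[
x^{(i)}:=xu^{-1}G_i,\qquad y^{(i)}:=uyv^{-1}G_i,\qquad z^{(i)}:=xyv^{-1}G_i .
\]
In additive notation,
\begin{equation}\label{eq:layer}
x^{(i)}+y^{(i)}=z^{(i)},
\end{equation}
and $z^{(i)}$ is a function of $xy$. If both $x$ and $y$ are known modulo $G_{i-1}$, then knowing $x^{(i)}$ is equivalent to knowing $xG_i$, and likewise for $y$.

\textit{Codebook generation:}
Fix $\epsilon>0$ with $p+\epsilon<p_1(G)$. For a round length $m$, put $m_1:=\lceil(p+\epsilon)m\rceil$ and $m_0:=m-m_1$. Let $\Phi$ and $\Psi$ be integer matrices of sizes $m\times m_0$ and $m_1\times m$. Call $a\subseteq[m]$ \emph{correctable} if, modulo every prime dividing $q$, the rows of $\Phi$ outside $a$ have rank $m_0$ and the columns of $\Psi$ in $a$ are independent. These two submatrices then act injectively on vectors over each $A_i$, because their kernels contain no element of prime order.

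Draw the entries independently and uniformly modulo $q$. If $|a|\le(p+\epsilon/2)m$, each rank condition fails with probability at most $2^{-\epsilon m/2}$. By Hoeffding's inequality, we can fix $\Phi,\Psi$ such that the erasure set of one link in one round is not correctable with probability at most
\[
\epsilon_m:=e^{-\epsilon^2m/2}+2(\log_2q)\,2^{-\epsilon m/2}.
\]
For large $m$, some set is correctable, so $\Phi$ is injective on $A_1^{m_0}$.

Let $\mathcal D$ be the subgroup of $G^m$ whose elements reduce modulo $G'$ to a vector in $\Phi A_1^{m_0}$. Put
\[
\mathcal S:=\prod_{i=2}^LA_i^{m_1}\cong\prod_\ell\Z_\ell^{e_\ell m_1}.
\]
For large $m$ we have $e_\ell m_1\le r_\ell m_0$ for all $\ell$, so $\mathcal S$ is a quotient of $A_1^{m_0}$. This gives a surjective homomorphism $\chi:\mathcal D\to\mathcal S$ that depends only on the reduction modulo $G'$. Each fiber of $\chi$ has $|G'|^m|A_1|^{m_0}/|G'|^{m_1}=q^{m_0}$ elements. Number the elements of each fiber.

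\textit{Encoding:}
There are $T\ge L$ rounds. Write $[j]$ for the block of round $j$, and apply the layer maps to $(U[j],V[j])$ componentwise. In round $j$, Users 1 and 2 compute, respectively,
\[
s_1[j]:=\bigl(\Psi x^{(i)}[j-i+1]\bigr)_{i=2}^L,\qquad s_2[j]:=\bigl(\Psi y^{(i)}[j-i+1]\bigr)_{i=2}^L .
\]
Blocks with nonpositive index count as zero. Each user holds a fresh uniform submessage in $[q^{m_0}]$. User~1 sends the element of $\chi^{-1}(s_1[j])$ with that number, and User~2 does the same with $s_2[j]$. The submessages of the last $L-1$ rounds are dummies.

\textit{Decoding:}
Suppose that all $2T$ erasure sets are correctable. We claim that after round $j$, both users know $U[j']$ and $V[j']$ modulo $G_i$ whenever $j'+i-1\le j$.

The claim for $j-1$ lets the users compute $s_1[j]$ and $s_2[j]$. From round $j$, User~2 recovers $U[j]$ modulo $G'$, and hence $s_1[j]$. For each $i\ge2$, it computes the unerased components of $x^{(i)}[j-i+1]$ from its stored outputs. The syndrome in $s_1[j]$ gives the other components. User~1 proceeds symmetrically. This proves the claim, so the first $T-L+1$ submessages of each user are recovered. After an uncorrectable erasure set, the users continue with arbitrary estimates.

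\subsection{Exponential evaluation}
\begin{lemma}\label{lem:exp}
For fixed $T\ge L$ and all sufficiently large $m$, this code satisfies
\[
P_e\le2T\epsilon_m,\qquad I(M_1;Z^{Tm})\le h(2T\epsilon_m)+2T^2m\,\epsilon_m\log(q+1).
\]
\end{lemma}
\begin{IEEEproof}
The first inequality is the union bound. For the second, we compare with an ideal process, as in \cite{CH26}. In this process the encoders always use the true $s_1[j]$ and $s_2[j]$.

Fix all submessages of User~1. Given the earlier blocks, $U[j]$ is fixed and $V[j]$ is uniform on $\chi^{-1}(s_2[j])$. Hence $W[j]$ is uniform on $\chi^{-1}(s_1[j]+s_2[j])$. By \eqref{eq:layer},
\[
s_1[j]+s_2[j]=\bigl(\Psi z^{(i)}[j-i+1]\bigr)_{i=2}^L ,
\]
which is a function of $W[1],\dots,W[j-1]$. Thus the law of $W$ does not depend on $M_1$, and the ideal process leaks nothing.

With the same erasures, the actual and ideal observations of the eavesdropper differ with probability at most $2T\epsilon_m$. The actual leakage is at most the conditional entropy of the actual observation given the ideal one. Fano's inequality completes the proof.
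\end{IEEEproof}

\subsection{Achievable secrecy region}
\begin{theorem}\label{th:ach}
If $G$ is solvable and $0\le p_Z<p<p_1(G)$, then $\mathcal C=[0,C]^2$.
\end{theorem}
\begin{IEEEproof}
By Lemma~\ref{lem:exp}, error and leakage decay exponentially in $m$. Other blocklengths are handled by padding with fixed symbols. Both users therefore achieve the rate $\frac{T-L+1}{T}(1-p-\epsilon)\log q$. Let $T\to\infty$ and $\epsilon\to0$. For abelian $G$ we have $L=1$, and $T=1$ suffices.
\end{IEEEproof}

\section{Converse for Adaptive Coding}\label{sec:conv}

In this section $G$ is not solvable. The last term $N$ of its derived series is then a nontrivial perfect normal subgroup. Fix $k$ with $w_k(N)\ge\log|N|-1/32$, and put
\[
\lambda:=2\log|N|,\qquad\eta_0:=\frac1{256k},\qquad K:=\Bigl\lfloor\frac{4\log q}{\eta_0}\Bigr\rfloor,\qquad p_0(G):=\frac{\eta_0^2}{16\log^2q}.
\]

\begin{theorem}\label{th:main}
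If $G$ is not solvable and $0\le p_Z<p<p_0(G)$, then no sequence of adaptive codes achieves $(C,C)$, even under weak mixed secrecy. In particular, the sum capacity is strictly smaller than $2C$.
\end{theorem}

An arbitrary adaptive code has no long round to which Lemma~\ref{lem:comm} could be applied. Instead we follow the symbols erased in both directions, and release them in batches as soon as they become partly predictable. Lemma~\ref{lem:comm} will force almost all of them into batches of size at most $K$. The release time of a symbol turns out to be essentially independent of the erasure pattern. The code must therefore provide a constant amount of redundancy for every $K$ symbols, erased or not. This is impossible for small $p$.

\subsection{Two lemmas on the group $N$}
Let $\psi(\pi):=h(\pi)+\pi$. This function is concave on $[0,1]$ and increasing on $[0,1/2]$. If $x\in N$ lies outside a given set of at most $|N|/2$ elements with probability $\pi$, then
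\begin{equation}\label{eq:half}
H(x)\le\log|N|-\log2+\psi(\pi).
\end{equation}

\begin{lemma}[Dichotomy for one symbol]\label{lem:gap}
For every $\tau>0$ there is $\epsilon_1(\tau)>0$ with the following property. Let $x,y\in N$, let $(x,\xi)$ be independent of $(y,\xi')$, and let $\delta(x,y|\xi,\xi')\le\epsilon_1(\tau)$. Then either $\lambda-H(x|\xi)-H(y|\xi')\le\tau$, or there are sets $\mathcal H(\xi)$ of size at most $|N|/2$ with $\Pr\{x\notin\mathcal H(\xi)\}\le\tau$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:gap}.
\end{IEEEproof}

Now let $U,V\in N^B$, with $(U,\xi)$ independent of $(V,\xi')$. For disjoint $a,c\subseteq B$, define the \emph{deficiencies}
\begin{equation}\label{eq:def}
d(c):=\lambda|c|-H(U_c|\xi)-H(V_c|\xi'),\qquad d(c|a):=d(a\cup c)-d(a).
\end{equation}
Then $0\le d(c|a)\le2|c|\log q$, and $d(c|a)$ is nondecreasing in $a$. For any ordering of $B$, the chain rule gives
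\begin{equation}\label{eq:chain}
\sum_{s\in B}\delta(U_s,V_s|\xi,\xi',U_{<s},V_{<s})\le\delta(U,V|\xi,\xi'),
\end{equation}
because $(U_{<s},V_{<s})$ determines the earlier components of $UV$. Every term is nonnegative.

\begin{lemma}[Deficiency cannot be spread thinly]\label{lem:thin}
For every $\eta\in(0,1)$ there is $\epsilon_2(\eta)>0$, independent of $B$, with the following property. If $\delta(U,V|\xi,\xi')\le\epsilon_2(\eta)|B|$ and
\begin{equation}\label{eq:spread}
d(c|B\setminus c)\ge\eta|c|\quad\text{for all }c\subseteq B,
\end{equation}
then $d(B)\ge\eta_0|B|$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:thin}.
\end{IEEEproof}

It is essential below that $\eta_0$, and hence $K$, does not depend on $\eta$.

\subsection{The release procedure}
Suppose that adaptive codes achieve $(C,C)$ under weak mixed secrecy. Fix $\eta\in(0,\eta_0/8]$. Choose $\tau\in(0,\eta/4]$ with $\psi(\tau)\le\eta$, and put
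\[
\epsilon:=\min\{\eta,\ \epsilon_1(\tau)/K,\ \epsilon_2(\eta)\}.
\]
These constants stay fixed as $n\to\infty$.

Let $E:=[n]\setminus(S_1\cup S_2)$. It contains each time independently with probability $\beta:=p^2$. Define
\[
Q_t=(Q_{1,t},Q_{2,t}):=
\begin{cases}(U_t,V_t),&t\notin E,\\(U_tN,V_tN),&t\in E.\end{cases}
\]
The pair $(\Pi,Q^t)$ determines $(Y_1^t,Y_2^t)$.

An observer maintains a \emph{pending} set $F$ and a \emph{released} set $\bar F$, both initially empty. At time $t$, it first adds $t$ to $F$ if $t\in E$. It then passes through three stages, in which it knows, respectively,
\[
(\Pi,Q^{t-1}),\qquad(\Pi,Q^{t-1},Q_{1,t}),\qquad(\Pi,Q^t).
\]
At each stage it computes the deficiencies \eqref{eq:def} of the subsets of $F$. It does so under the conditional law given the value it knows, with side information
\[
\xi:=(U_{\bar F},Q_{1,t}),\qquad\xi':=(V_{\bar F},Q_{2,t}).
\]
The side information is averaged over and is not shown to the observer. The observer chooses a set $B\subseteq F$ maximizing $d(B)-\eta|B|$, with ties broken by a fixed rule. It moves this \emph{batch} from $F$ to $\bar F$. Thus $F$ and $\bar F$ are always functions of what the observer knows.

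By the rectangle property, $(U_F,\xi)$ and $(V_F,\xi')$ are independent under each of these laws. The side information and the known value determine the cosets of all pending symbols. Multiplying $U_s$ on the left and $V_s$ on the right by the inverses of their coset representatives puts both in $N$. This preserves deficiencies and defects, so Lemmas~\ref{lem:gap} and~\ref{lem:thin} apply.

By maximality, each batch satisfies \eqref{eq:spread}. After its release, the new deficiency of $c\subseteq F$ is the old $d(c|B)$. Maximality therefore also gives, after every stage,
\begin{equation}\label{eq:inv}
d(c)\le\eta|c|\quad\text{for all }c\subseteq F.
\end{equation}

Call a nonempty batch $B$ \emph{regular} if $\delta(U_B,V_B|\xi,\xi')\le\epsilon|B|$ under the law at its stage. Let $B_t$ be the first-stage batch at time $t$. Let $\bar f_t$ be the value of $2\log q-H(D_t|D^{t-1})$ under the first-stage law. Both are functions of $(\Pi,Q^{t-1})$.

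\begin{lemma}[Batches are small]\label{lem:batch}
In expectation, all but $o(n)$ elements of $E$ are released in regular batches. Every regular batch is a first-stage batch $B_t$, and it satisfies $|B_t|\le K$ and $\bar f_t\ge\eta_0/2$.

For each $s$ in a regular $B_t$, there is a set $\mathcal H_s$ of size at most $|N|/2$ that contains $U_s$ with probability at least $1-\tau$ under the first-stage law. It is determined by $\Pi$, $Q^t$, the previously released symbols and $D_{B_t\setminus\{s\}}$.
\end{lemma}
\begin{IEEEproof}
\textit{Step 1: The total defect.}
Given $\Pi$, disclose for $t=1,\dots,n$ first $Q_t$ and then $D_B$ for each of the three batches at time $t$. Every disclosure has the form $(\phi(U),\phi(V))$, where the homomorphism $\phi$ is determined by the past. Here the past consists of $\Pi$ and the earlier disclosures. The two components are independent given the past. The disclosures determine $(Y_1^n,Y_2^n)$, so \eqref{eq:D} gives
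\[
\sum\bigl[H(\phi(U)|\text{past})+H(\phi(V)|\text{past})\bigr]\ge H(D|\Pi)-o(n)=2nC-o(n).
\]
Given the past, $\phi(W)=\phi(U)\phi(V)$ is a function of $W$ and also of the disclosure. Hence
\[
\sum H(\phi(W)|\text{past})\le\sum I(W;\phi(U),\phi(V)|\text{past})\le H(W)\le nC+o(n).
\]
The conditional defects of the disclosures are nonnegative, and by these two bounds their sum is $o(n)$.

For a batch, the past is exactly the observer's knowledge together with $(\xi,\xi')$. The batches that are not regular thus have expected total size $o(n)/\epsilon=o(n)$. By \eqref{eq:inv}, the final pending set satisfies $(\lambda-\eta)\E|F|\le H(D|\Pi,Q^n)=o(n)$.

\textit{Step 2: The second and third stages.}
By Lemma~\ref{lem:thin}, a regular batch has $d(B)\ge\eta_0|B|$. Learning $Q_{1,t}$ does not change the law of $(V_F,\xi')$. At the second stage, \eqref{eq:inv} therefore still gives $|B|\log|N|-H(V_B|\xi')\le\eta|B|$. For a regular batch, \eqref{eq:diff} would then give $d(B)\le(2\eta+2\epsilon)|B|<\eta_0|B|$, a contradiction. The third stage is symmetric.

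\textit{Step 3: The first stage.}
Work under the first-stage law, and let $d^-$ be the deficiency at the end of time $t-1$. If $t\notin B_t$, then
\[
d(B_t)-d^-(B_t)=I(D_{B_t};Q_t|D_{\bar F})\le I(D^{t-1};D_t)\le\bar f_t .
\]
If $t\in B_t$, then $H(Q_t)\le2\log q-\lambda$, and
\[
d(B_t)-d^-(B_t\setminus\{t\})=\lambda+H(Q_t|D_{\bar F})-H(D_t|D_{B_t\setminus\{t\}},D_{\bar F})\le\bar f_t .
\]
For regular $B_t$, \eqref{eq:inv} now gives $(\eta_0-\eta)|B_t|\le\bar f_t\le2\log q$. This proves both bounds.

Finally, put $s$ last in \eqref{eq:chain}. Its conditional defect is at most $K\epsilon\le\epsilon_1(\tau)$, while $d(s|B_t\setminus\{s\})\ge\eta>\tau$. Lemma~\ref{lem:gap} provides $\mathcal H_s$.
\end{IEEEproof}

For $s\in E$, let $\theta(s)$ be the time at which $s$ is released, with $\theta(s):=\infty$ if it never is.

\begin{lemma}[The inputs determine the release times]\label{lem:time}
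There is a map $\theta^*:[n]\to[n]\cup\{\infty\}$, depending only on $D$, such that
\[
\E\,\bigl|\{s\in E:\theta(s)\ne\theta^*(s)\}\bigr|\le\zeta n+o(n),\qquad\zeta:=\sqrt{6K\eta}.
\]
\end{lemma}
\begin{IEEEproof}
Let $\Pi'$ be a conditionally independent copy of $\Pi$ given $D$. Run the procedure on $(D,\Pi')$ as well, and mark its objects with primes. By \eqref{eq:D},
\begin{equation}\label{eq:two}
H(D|\Pi,\Pi')\ge H(D|\Pi)-I(D;\Pi')=H(D|\Pi)-o(n).
\end{equation}
We show that many early releases in the primed run would contradict \eqref{eq:two}.

\textit{Step 1: A description given $\Pi$.}
At time $t$, list the following items:
\begin{enumerate}
\item[(a)] $D_s$ for $s\in B_t\setminus\{t\}$;
\item[(b)] $Q_t$, together with $D_t$ if $t\in B_t$;
\item[(c)] $D_s$ for $s$ in the other two batches at time $t$.
\end{enumerate}
At the end, list the symbols that are still pending. Each index set is determined by $\Pi$ and the preceding items. Let $b_t$ be the conditional entropy of item (b) given these. The chain rule, with \eqref{eq:inv} applied to item (a), gives
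\[
H(D|\Pi)\ge(\lambda-\eta)\sum_t\E|B_t\setminus\{t\}|+\sum_tb_t .
\]
Let $n_0$ be the expected number of $s\in E$ with $s\notin B_s$. By Lemma~\ref{lem:batch}, $n_0=\sum_t\E|B_t\setminus\{t\}|+o(n)$. Thus
\begin{equation}\label{eq:low}
H(D|\Pi)\ge\lambda n_0+\sum_tb_t-\eta n-o(n).
\end{equation}

\textit{Step 2: A description given $(\Pi,\Pi')$.}
After item (c), insert $Q'_t$, then the symbols of $B'_t$ one at a time, and then those of the other two primed batches. Throughout, skip symbols that are already known. Item (b) still has conditional entropy at most $b_t$. Every other new item is a symbol $D_s$ with $s\in E$ and $s\notin B_s$, whose cosets have already been listed. It has conditional entropy at most $\lambda$, and it is listed once.

Call $t$ \emph{early} if $B'_t$ is regular and contains some $s\in E$ with $\theta(s)>t$. At an early time, $B'_t$ contributes at least one new symbol. When the last such symbol $D_s$ is listed, the set $\mathcal H'_s$ is already determined. Let $\pi_t$ be the conditional probability, at that moment, that $U_s\notin\mathcal H'_s$. By \eqref{eq:half}, this symbol has conditional entropy at most $\lambda-\log2+\psi(\pi_t)$.

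Set $\pi_t:=0$ at the other times. Lemma~\ref{lem:batch} gives $\sum_t\E\pi_t\le\tau n$, so concavity gives $\sum_t\E\psi(\pi_t)\le n\psi(\tau)\le\eta n$. If $n_1$ is the expected number of early times, then
\begin{equation}\label{eq:up}
H(D|\Pi,\Pi')\le\lambda n_0+\sum_tb_t-n_1\log2+\eta n .
\end{equation}
From \eqref{eq:two}--\eqref{eq:up} we get $n_1\le3\eta n+o(n)$. By Lemma~\ref{lem:batch} and the symmetry of the two runs,
\begin{equation}\label{eq:agree}
\E\,\bigl|\{s\in E\cap E':\theta(s)\ne\theta'(s)\}\bigr|\le6K\eta n+o(n).
\end{equation}

\textit{Step 3: Definition of $\theta^*$.}
Put $\mu_{s,t}:=\Pr\{s\in E,\ \theta(s)=t\mid D\}$. Let $\theta^*(s)$ maximize $\mu_{s,t}$ over $t$, and put $\mu_s:=\sum_{t\ne\theta^*(s)}\mu_{s,t}$. By conditional independence,
\[
\Pr\{s\in E\cap E',\ \theta(s)\ne\theta'(s)\mid D\}=\Bigl(\sum_t\mu_{s,t}\Bigr)^2-\sum_t\mu_{s,t}^2\ge\mu_s\sum_t\mu_{s,t}\ge\mu_s^2 .
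\]
Now \eqref{eq:agree} and the Cauchy--Schwarz inequality give $\sum_s\E\mu_s\le\zeta n+o(n)$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:main}}
\begin{IEEEproof}
Call $s\in E$ \emph{exceptional} unless it lies in a regular batch $B_t$ with $t=\theta^*(s)$. By Lemmas~\ref{lem:batch} and~\ref{lem:time}, the expected number of exceptional elements is at most $\zeta n+o(n)$. Let $\widetilde E$ be the set corresponding to $E$ under the pattern $\widetilde\Pi$ of Lemma~\ref{lem:sat}. It is independent of $D$, and it differs from $E$ in $o(n)$ elements on average.

\textit{Step 1: The fibers of $\theta^*$ are small.}
Let $n_2$ be the expected number of $s\in[n]$ lying in a fiber $(\theta^*)^{-1}(t)$, with $t<\infty$, of size greater than $K$. Using only $D$, choose disjoint sets of size $K+1$ that cover at least half of each such fiber and lie inside it. Each chosen set is contained in $\widetilde E$ with probability $\beta^{K+1}$. Each chosen set contained in $E$ has an exceptional element, because regular batches have size at most $K$. Hence
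\begin{equation}\label{eq:n2}
n_2\le2(K+1)\beta^{-K-1}\zeta n+o(n).
\end{equation}

\textit{Step 2: Release times carry redundancy.}
Let $f_t$ be $2\log q$ minus the entropy of $D_t$ given the realized value of $D^{t-1}$. It is a function of $D$ with values in $[0,2\log q]$. Put $f_\infty:=0$. By \eqref{eq:D},
\begin{equation}\label{eq:red}
\sum_t\E f_t=2n\log q-H(D)=2pn\log q+o(n).
\end{equation}
Define $f_t^\Pi$ in the same way, conditioning also on the realized value of $\Pi$. Then $\bar f_t=\E[f^\Pi_t\mid\Pi,Q^{t-1}]$. Since $\sum_tI(D_t;\Pi|D^{t-1})=o(n)$, Pinsker's inequality and the continuity of entropy on $G^2$ give $\sum_t\E|f_t^\Pi-f_t|=o(n)$. The batch $B_t$ and its regularity are functions of $(\Pi,Q^{t-1})$. Lemma~\ref{lem:batch} therefore yields
\begin{equation}\label{eq:need}
\E\sum_{t:\,B_t\text{ regular}}|B_t|f_t=\E\sum_{t:\,B_t\text{ regular}}|B_t|\bar f_t+o(n)\ge\frac{\eta_0}2\beta n-o(n).
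\end{equation}

\textit{Step 3: Counting.}
The left side of \eqref{eq:need} is at most
\[
\E\sum_{s\in E}f_{\theta^*(s)}+2\zeta n\log q+o(n).
\]
Replacing $E$ by $\widetilde E$ and grouping the indices by fibers gives
\[
\E\sum_{s\in E}f_{\theta^*(s)}=\beta\,\E\sum_{s\in[n]}f_{\theta^*(s)}+o(n)\le\beta\Bigl(K\sum_t\E f_t+2n_2\log q\Bigr)+o(n).
\]
Insert \eqref{eq:n2} and \eqref{eq:red}, divide by $\beta n$, and let $n\to\infty$. Then let $\eta\to0$, so that $\zeta\to0$ while $K$ and $\beta$ stay fixed. We obtain
\[
\frac{\eta_0}2\le2Kp\log q\le\frac{8p\log^2q}{\eta_0}.
\]
This says that $p\ge p_0(G)$, contrary to the hypothesis. The statement on the sum capacity follows because $\mathcal C$ is a closed subset of $[0,C]^2$.
\end{IEEEproof}

\section{Comparisons among the Regions}\label{sec:comp}

\subsection{Bounded and unbounded adaptation}
\begin{corollary}\label{cor:iff}
Let $G$ satisfy \eqref{eq:primes}. For all sufficiently small $p>0$ and all $p_Z<p$, we have $\mathcal C=[0,C]^2$ if and only if $G$ is solvable.
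\end{corollary}
\begin{IEEEproof}
Combine Theorems~\ref{th:ach} and~\ref{th:main}.
\end{IEEEproof}

Every nilpotent group satisfies \eqref{eq:primes}, being the product of its Sylow subgroups. So does $G\times\Z_{|G|}$ for an arbitrary $G$, which amounts to placing an ordinary modular adder beside the channel. If $G$ is the symmetric group on $d$ letters, secrecy on this combined channel is free for small $p$ exactly when $d\le4$.

\begin{corollary}\label{cor:sum}
Let $G$ be solvable and non-abelian, and let $0\le p_Z<p<p_1(G)$. Then the adaptive sum capacity is $2C$, whereas the $T$-round sum capacity is smaller than $2C$ for every $T$.
\end{corollary}
\begin{IEEEproof}
Combine Theorems~\ref{th:rounds} and~\ref{th:ach}, and use that $\mathcal C_T$ is closed.
\end{IEEEproof}

For the quaternion group of order $8$, Corollary~\ref{cor:sum} covers all $p<2/3$. The equality of the adaptive and non-adaptive sum-rates in \cite{CH26} thus does not extend from those inner bounds to the capacity regions. The code responsible for the gain sends neither a key nor a description of the noise.

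The code of Section~\ref{sec:ach} also protects $M_2$ on its own, by symmetry. Since individual secrecy implies mixed secrecy, all three theorems hold under individual secrecy as well.

\subsection{Random-coding inner bounds}
The regions of \cite{CH26} use independent auxiliary variables, written here as $\widehat V_1,\widehat V_2$, with prefix channels to $X_1,X_2$. On our channel, both regions imply $R_i\le(1-p)I(\widehat V_i;X_i)$ and
\[
R_1\le(1-p)\bigl[I(\widehat V_1;X_1)+I(\widehat V_2;X_2)\bigr]-I(\widehat V_1,\widehat V_2;Z).
\]
To approach $(C,C)$, each $X_i$ must be nearly uniform and nearly determined by $\widehat V_i$. The last bound then tends to $C-(p-p_Z)\log q<C$. Time sharing cannot help at an extreme point of the square. So neither region contains $(C,C)$, for any group.

If instead $p_Z\ge p$, uniform inputs in the non-adaptive region of \cite{CH26} give $(C,C)$ for every group. The structure of $G$ therefore matters only when the eavesdropper has the better channel. In that case, for small $p$, the groups $\Z_{60}$ and the alternating group on five letters have different capacity regions. Yet all entropies of subsets of $(X_1,X_2,Y_1,Y_2,Z)$ agree for these two channels under independent uniform inputs.

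\section{Conclusion}\label{sec:concl}
We considered the erasure TW-WC over a finite group, with equal legitimate links and a stronger eavesdropper. With a fixed number of rounds, mixed secrecy is free exactly for abelian groups. With unrestricted adaptation and small erasure probability, solvability is necessary, and it is sufficient under \eqref{eq:primes}.

Three problems are left open. The first is the adaptive case of solvable groups that violate \eqref{eq:primes}, the smallest being the symmetric group on three letters. The second is the range of $p$ above our thresholds. The third is the exact capacity region when secrecy is not free.

\appendices

\section{Proof of Lemma~\ref{lem:comm}}\label{app:comm}
We use the following form of \cite[Theorem~5.4]{Tao}. There is an absolute constant $c_1$ such that the following holds. Let $\kappa\ge2$, and let $\mathcal A,\mathcal B$ be finite nonempty subsets of a group. Suppose that $xy=x'y'$ has at least $(|\mathcal A||\mathcal B|)^{3/2}/\kappa$ solutions with $x,x'\in\mathcal A$ and $y,y'\in\mathcal B$. Then there are a set $\Lambda=\Lambda^{-1}$ and an element $g$ such that $\Lambda^2$ is covered by at most $\kappa^{c_1}$ left translates of $\Lambda$, and
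\[
|\Lambda|\le\kappa^{c_1}(|\mathcal A||\mathcal B|)^{1/2},\qquad|\mathcal A\cap g\Lambda|\ge\kappa^{-c_1}|\mathcal A| .
\]
Here $\Lambda^j$ is the $j$-fold product set. In particular, $|\Lambda^j|\le\kappa^{c_1(j-1)}|\Lambda|$.

\textit{Step 1: Type classes.}
By continuity, we may assume that the law of $(U,V)$ is rational. Let $\nu\to\infty$ through multiples of its denominator. Let $\mathcal A,\mathcal B\subseteq(G^B)^\nu$ be the type classes of $U$ and $V$. Write $\delta:=\delta(U,V)$. We omit factors $e^{o(\nu)}$, and all implied constants are absolute.

The $e^{\nu H(U,V)}$ pairs with the joint type of $(U,V)$ have their products in a set of size $e^{\nu H(UV)}$. By the Cauchy--Schwarz inequality, there are at least $e^{\nu[2H(U,V)-H(UV)]}$ solutions. So the theorem applies with $\log\kappa=\nu\delta+o(\nu)$. Together with \eqref{eq:diff}, it gives
\begin{equation}\label{eq:growth}
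|\Lambda^{8k+1}|\le e^{\nu[H(U)+O(k\delta)]}.
\end{equation}

Put $\mathcal A':=\mathcal A\cap g\Lambda$. The projection of $\mathcal A$ onto any subset of $B$ is a type class, and its fibers have equal sizes. Hence every projection of $\mathcal A'$ has density at least $e^{-O(\nu\delta)}$ in the corresponding projection of $\mathcal A$.

\textit{Step 2: Counting commutators.}
Compare the projections onto $a\cup c$ and onto $a$. Some fiber of $\mathcal A'$ over $a$ has at least $e^{\nu[H(U_c|U_a)-O(\delta)]}$ distinct projections onto $c$. Multiply this fiber on the left by the inverse of one of its members. The resulting elements lie in $\Lambda^2$ and are trivial on $a$. Their projections form a set $\mathcal L_a\subseteq(G^c)^\nu$ of density at least $e^{-\nu[d_U(c|a)+O(\delta)]}$. Define $\mathcal L_b$ likewise.

Consider the map that sends $2k$ elements of $(G^c)^\nu$ to the product of their $k$ commutators. It acts coordinatewise, so each of its fibers has density at most $e^{-\nu|c|w_k(G)}$. The image of $(\mathcal L_a\times\mathcal L_b)^k$ therefore has at least
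\[
\exp\bigl(\nu\bigl[\,|c|w_k(G)-k\,d_U(c|a)-k\,d_U(c|b)-O(k\delta)\bigr]\bigr)
\]
elements. The commutator of an element trivial on $a$ with an element trivial on $b$ is trivial on $a\cup b$. So $\Lambda^{8k}$ contains at least this many elements trivial on $a\cup b$.

The set $g^{-1}\mathcal A'\subseteq\Lambda$ contains $e^{\nu[H(U_{a\cup b})-O(\delta)]}$ elements with distinct projections onto $a\cup b$. Their products with the elements just found are distinct and lie in $\Lambda^{8k+1}$. Comparison with \eqref{eq:growth} proves the inequality. For $V$, apply it to $(V^{-1},U^{-1})$, which has the same defect.

\section{Proof of Lemma~\ref{lem:sat}}\label{app:sat}
\textit{Step 1: Each user learns both inputs.}
Fano's inequality gives
\[
nC-o(n)\le I(M_1;O_{2,n})=(1-p)\sum_t\bigl[H(U_t|O_{2,t-1})-H(U_t|O_{2,t-1},M_1)\bigr].
\]
This and the symmetric statement prove \eqref{eq:unif}. It also follows that $\sum_tH(U_t|O_{2,t-1},M_1)=o(n)$. Put $M:=(M_1,M_2)$. Since $O_{2,n}$ determines $M_2$ and $V$, we get $H(M,D|O_{2,n})=o(n)$. The same holds for $O_{1,n}$. Consequently, for any random variable $\Theta$,
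\begin{equation}\label{eq:common}
H(M,D|\Theta)\le I(O_{1,n};O_{2,n}|\Theta)+o(n).
\end{equation}

\textit{Step 2: The messages nearly determine the inputs.}
For $\Theta=(Y_1^n,Y_2^n)$, the mutual information in \eqref{eq:common} vanishes by the rectangle property. Thus $H(M,D|Y_1^n,Y_2^n)=o(n)$. The outputs are functions of $(D,\Pi)$, and $M$ is independent of $\Pi$. Hence $H(D)\ge H(M)-o(n)=2nC-o(n)$.

Expanding the three entropies in time gives
\[
I(O_{1,n};O_{2,n})=\sum_t\bigl[H(Y_{1,t}|O_{1,t-1})+H(Y_{2,t}|O_{2,t-1})-2h(p)\bigr]\le2nC .
\]
So \eqref{eq:common} with constant $\Theta$ gives $H(M,D)\le2nC+o(n)$, and $H(D|M)=o(n)$. Also $I(D;\Pi)\le I(M;\Pi)+H(D|M)=o(n)$. This proves \eqref{eq:D}.

\textit{Step 3: The coupling.}
Marton's inequality \cite{Marton} states that a law $P$ and a product law $P_0$ on $n$ coordinates have a coupling with expected Hamming distance at most $\sqrt{nD_{\rm KL}(P\|P_0)/2}$. Apply it to the law of $\Pi$ given each value of $D$, with $P_0$ the law of $\Pi$. The resulting $\widetilde\Pi$ is independent of $D$. Its expected distance from $\Pi$ is at most $\sqrt{nI(D;\Pi)/2}=o(n)$.

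\textit{Step 4: The entropy of the product.}
Put $g(\alpha):=H(W_S|S)$, where $S$ is independent of $W$ and contains each time independently with probability $\alpha$. The function $g$ is concave, since its derivative $\sum_sH(W_s|W_{S\setminus\{s\}},S)$ is nonincreasing. The eavesdropper's erasures are independent of $W$, so secrecy gives
\[
g(1-p_Z)=I(W;Z^n)\le I(M_1;Z^n)+H(M_2)+H(D|M)\le nC+o(n).
\]
User~2 can compute $W_t$ at each time in $S_2$, and $H(W_t|O_{2,t-1})=H(U_t|O_{2,t-1})$. By \eqref{eq:unif} and the chain rule, $H(W_{S_2}|S_2)\ge nC-o(n)$. The coupling then gives $g(1-p)\ge nC-o(n)$. Since $p_Z<p$, concavity yields
\[
H(W)=g(1)\le g(1-p_Z)+\frac{p_Z}{p-p_Z}\bigl[g(1-p_Z)-g(1-p)\bigr]\le nC+o(n).
\]

\section{Proof of Lemma~\ref{lem:gap}}\label{app:gap}
First let $x,y$ be independent with $\delta(x,y)=0$. Then $H(xy)=H(x)=H(y)$, so $xy$ is independent of $y$. Let $N_0$ be the subgroup generated by the elements $y_0y_1^{-1}$, with $y_0,y_1$ in the support of $y$. The law of $x$ is invariant under right multiplication by $N_0$, and $y$ lies in one right coset of $N_0$. Hence $H(x)\ge\log|N_0|\ge H(y)=H(x)$, and each variable is uniform on a coset of $N_0$. Thus either both are uniform on $N$, or both have supports of size at most $|N|/2$.

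Fix $\tau'\in(0,1/4)$. Say that a law is of type 1 if it is within total variation $\tau'$ of the uniform law on $N$. Say that it is of type 2 if it is within $\tau'$ of a law supported on at most $|N|/2$ points. The types are disjoint. By compactness, two laws with sufficiently small defect are both of type 1 or both of type 2.

Let $\alpha_j$ and $\alpha'_j$ be the probabilities that the conditional laws of $x$ given $\xi$, and of $y$ given $\xi'$, are of type $j$. For small $\epsilon_1$, Markov's inequality and the independence of $\xi$ and $\xi'$ give
\[
\alpha_1\alpha'_1+\alpha_2\alpha'_2\ge1-\tau'.
\]
Hence either $\alpha_2\ge1-\tau'$, or $\alpha_1\ge1-\tau'$ and $\alpha'_1\ge1-2\tau'$. For $\tau'$ small in terms of $\tau$, the first case provides the sets $\mathcal H(\xi)$. The second gives the entropy bound, by continuity.

\section{Proof of Lemma~\ref{lem:thin}}\label{app:thin}
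Write $m:=|B|$, $\delta:=\delta(U,V|\xi,\xi')$ and $\gamma:=\eta/(8\log q)<1/2$. Let $\Gamma_\alpha$ contain each element of $B$ independently with probability $\alpha$. Put
\[
\Delta(s,\Gamma):=d\bigl(s\,\big|\,B\setminus(\Gamma\cup\{s\})\bigr),
\]
which is nonincreasing in $\Gamma$.

\textit{Step 1: Deficiency survives a few deletions.}
Let $B_0$ be the set of $s$ with $\E\Delta(s,\Gamma_\gamma)\le\eta/2$. For every $\Gamma$, the chain rule and monotonicity give
\[
d(B)\le d(B\setminus\Gamma)+2|\Gamma|\log q\le d(B\setminus B_0)+\sum_{s\in B_0}\Delta(s,\Gamma)+2|\Gamma|\log q .
\]
Average over $\Gamma_\gamma$ and use \eqref{eq:spread}. This gives $\eta|B_0|\le\eta|B_0|/2+\eta m/4$, so $|B_0|\le m/2$.

For $s\notin B_0$, the bound $\Delta\le2\log q$ gives $\Pr\{\Delta(s,\Gamma_\gamma)>\eta/4\}\ge\gamma$. We amplify this as in \cite{BT}. Choose an integer $j$ with $\gamma^{1/j}\ge1/2$, and put $\sigma:=\gamma/j$. For $\alpha\le\sigma$, the union of $j$ independent copies of $\Gamma_\alpha$ has density at most $\gamma$. If $\Delta>\eta/4$ for the union, then the same holds for every copy. Hence
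\begin{equation}\label{eq:amp}
\Pr\{\Delta(s,\Gamma_\alpha)>\eta/4\}\ge1/2\qquad(s\notin B_0,\ \alpha\le\sigma).
\end{equation}

\textit{Step 2: Small deficiencies are in fact large.}
Give the elements of $B$ independent uniform labels in $[0,1]$, and order them by decreasing label. Let $c$ be the set of elements with label at most $\sigma$. Then $d(c|B\setminus c)$ is the sum, over $s\in c$, of the deficiency of $s$ given its predecessors. By \eqref{eq:amp}, on average at least $\sigma m/4$ of these terms exceed $\eta/4$.

Choose $\tau\in(0,\eta/4]$ with $\psi(\tau)\le1/6$, and write $\epsilon_1:=\epsilon_1(\tau)$. By \eqref{eq:chain}, at most $\delta/\epsilon_1$ indices have conditional defect above $\epsilon_1$. At every other index, Lemma~\ref{lem:gap} and \eqref{eq:half} show that a term exceeding $\eta/4$ is at least $\log2-1/6>1/2$. Therefore
\begin{equation}\label{eq:lower}
\E\,d(c|B\setminus c)\ge\frac{\sigma m}8-\frac{\delta}{2\epsilon_1}.
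\end{equation}

\textit{Step 3: Commutators.}
Let $a$ and $b$ consist of the elements with labels in $(\sigma,\frac{1+\sigma}2]$ and $(\frac{1+\sigma}2,1]$. Apply Lemma~\ref{lem:comm} in the group $N$ to $U$ and to $V$, for each value of $(\xi,\xi')$. Averaging and adding the two inequalities gives
\begin{equation}\label{eq:upper}
d(c|B\setminus c)\le\frac{|c|}{16}+k\bigl[d(c|a)+d(c|b)\bigr]+2c_0k\delta .
\end{equation}
The function $\varphi(\alpha):=\E\,d(\Gamma_\alpha)$ is nonnegative and convex, with $\varphi(1)=d(B)$. Since $\sigma\le1/2$, its slope on $[\frac{1+\sigma}2,1]$ is at most $4d(B)$. By convexity,
\[
\E\,d(c|a)=\E\,d(c|b)=\varphi\bigl(\tfrac{1+\sigma}2\bigr)-\varphi\bigl(\tfrac{1-\sigma}2\bigr)\le4\sigma\,d(B).
\]
Combining this with \eqref{eq:lower} and \eqref{eq:upper} gives
\[
8k\sigma\,d(B)\ge\frac{\sigma m}{16}-\Bigl(2c_0k+\frac1{2\epsilon_1}\Bigr)\delta .
\]
Choose $\epsilon_2(\eta)$ so that the subtracted term is at most $\sigma m/32$ whenever $\delta\le\epsilon_2(\eta)m$. Then $d(B)\ge m/(256k)=\eta_0m$.

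\end{document}
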